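\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}

\DeclareMathOperator{\inw}{in}
\DeclareMathOperator{\spn}{sp}

\title{The Parallel Complexity of Coalitional Manipulation\\ for Schulze's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The winners of Schulze's rule can be read off a table of path strengths, and this table can be computed quickly in parallel. Gaspers, Kalinowski, Narodytska and Walsh showed that coalitional manipulation of the rule is polynomial, using an iterative procedure. We determine how far that procedure can be simplified. First, if a candidate trails by at most $2d$ in each comparison of path strengths among $m$ candidates, then $\lfloor m/2\rfloor d$ manipulators can make it a co-winner. This is tight: for every odd $m\geq5$, two profiles with identical tables need $d$ and $\lfloor m/2\rfloor d$ manipulators. Second, for fixed numbers $n\geq1$ of sincere voters and $k\geq1$ of manipulators, co-winner manipulation is P-complete if $n\geq2k+4$ and is in NC otherwise. When $n$ and $k$ are part of the input, it is P-complete even for $n\leq(1+\varepsilon)k$. Finally, approximating the size of a smallest successful coalition within a factor $m^{1-\varepsilon}$ is P-hard. A factor $\alpha\geq3$ is achievable in parallel time $\tilde O(1+m/\alpha)$, and a polynomially better trade-off would give a polynomial parallel speed-up for evaluating arbitrary Boolean circuits.
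\end{abstract}

\section{Introduction}

By the theorem of Gibbard and Satterthwaite~\cite{Gibbard,Satterthwaite}, every reasonable voting rule on three or more candidates sometimes rewards an insincere vote. Following Bartholdi, Tovey and Trick~\cite{BTT}, one therefore asks how much computation it takes to find such a vote. For some rules, such as STV~\cite{BO} and ranked pairs~\cite{XZPCR}, the task is NP-hard. For others it is polynomial, and the analysis usually ends there. We consider a prominent rule of the second kind, Schulze's rule, and ask how simple a manipulation algorithm for it can be.

Schulze's rule~\cite{Schulze} compares two candidates through the strongest paths between them in the weighted majority graph. It is Condorcet consistent, monotone and independent of clones, and many organizations have adopted it. It also scales well. Sornat, Vassilevska Williams and Xu~\cite{SVX} compute its winners from the majority graph in nearly quadratic time. Csar, Lackner and Pichler~\cite{CLP} proved that winner determination is NL-complete, and hence parallelizable, and ran a parallel algorithm on elections with over 18,000 candidates.

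The study of manipulation began with Parkes and Xia~\cite{PX}. A single manipulator can make a candidate the unique winner exactly when that candidate is already a co-winner, so one look at the path strengths settles the matter. A similar test has been stated for making a candidate a co-winner~\cite[Section~2.1]{MS}, but Gaspers, Kalinowski, Narodytska and Walsh~\cite[Example~7]{GKNW} gave an election with five candidates on which it fails. They then solved unweighted coalitional manipulation (UCM) in polynomial time for any number of manipulators, by applying three reduction rules until nothing changes. They also proved, as did Menton and Singh~\cite{MS}, that in the co-winner model the manipulators may all vote alike. M\"uller and Kosub~\cite{MK} extended the algorithm to weighted voters and any number of candidates. Their algorithm is iterative too. As far as we know, it has remained open how inaccurate the simple test can be, and whether the iteration can be replaced by a few rounds of path computations.

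We answer both questions. Let $m$ be the number of candidates, $n$ the number of sincere voters and $k$ the number of manipulators. We first show that the simple test underestimates the required coalition by a factor of exactly $\lfloor m/2\rfloor$ in the worst case. For odd $m\geq5$, no other estimate based only on the path strengths does better. These results are unconditional. We then prove that co-winner UCM is P-complete, already for one manipulator and six sincere voters. So, unless $\mathrm{NC}=\mathrm{P}$, polylogarithmically many rounds of path computations cannot solve it. In fact, we classify every fixed pair $n,k\geq1$: the problem is P-complete if $n\geq2k+4$, and is in NC otherwise. For electorates of unbounded size, hardness persists when the coalition is almost half of all voters. Lastly, we give a trade-off between parallel time and the accuracy with which the coalition size can be estimated. Its exponent is optimal unless circuit evaluation has a polynomial parallel speed-up.

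These results do not protect the rule from a manipulator who can afford polynomial sequential time. They show instead that the sequential character of the algorithms in~\cite{GKNW,MK} belongs to the problem. They also turn the difference between unique winners and co-winners, which Gaspers et al.\ illustrated by examples, into a difference of complexity: with one manipulator, the first problem is in NL and the second is P-complete.

\section{Definitions}

\textbf{Schulze's rule.}
A profile $P$ consists of $n\geq1$ votes, each a linear order on a set $\mathcal C$ of $m\geq2$ candidates. The weighted majority graph has an arc $(x,y)$ for each ordered pair of distinct candidates. Its weight $w(x,y)$ is the number of votes ranking $x$ above $y$ minus the number ranking $y$ above $x$. All weights lie in $[-n,n]$ and have the parity of $n$. A \emph{$t$-arc} is an arc of weight at least $t$, and a \emph{$t$-path} is a directed path of $t$-arcs. For $x\neq y$, the \emph{strength} $S(x,y)$ is the largest $t$ for which there is a $t$-path from $x$ to $y$. A candidate $c$ is a \emph{co-winner} if $S(c,x)\geq S(x,c)$ for all $x\neq c$, and the \emph{unique winner} if it is the only co-winner.

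By McGarvey's construction~\cite{McGarvey}, every antisymmetric function with even values is the weight function of a profile with an even number of votes. That number is polynomial in $m$ and the largest weight. Adding a vote together with its reverse changes no weight.

\medskip\noindent
\textbf{Manipulation.}
In \emph{co-winner UCM} we are given $P$, a candidate $c$ and a number $k$, and ask whether $k$ additional votes can make $c$ a co-winner. \emph{Unique winner UCM} is defined analogously. Both are in P~\cite{GKNW}. We write $\kappa$ for the least number of additional votes that can make $c$ a co-winner. The \emph{deficit} of $c$ is the integer
\[
d=\max\Bigl\{0,\ \max_{x\neq c}\tfrac12\bigl(S(x,c)-S(c,x)\bigr)\Bigr\}.
\]
One vote changes each strength by at most $1$, and $n$ votes can cancel the whole profile. Hence $d\leq\kappa\leq n$. The simple test of the introduction checks whether $d\leq k$.

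\begin{example}\label{ex:small}
Take four candidates with $w(c,y)=w(x_0,y)=w(x_1,c)=4$ and $w(y,x_1)=2$, and let the other two pairs be tied. The strengths from $c$ to $x_0,x_1,y$ are $0,2,4$, and the strengths in the opposite direction are $2,4,2$. So $d=1$.
\end{example}

\noindent
\textbf{Parallel computation.}
A \emph{parallel algorithm} runs on a deterministic PRAM with polynomially many processors, and $\tilde O$ hides factors polylogarithmic in the input size. NC is the class of problems with parallel time $\tilde O(1)$. It contains NL, and reachability, distances and strengths can all be computed in NC. P-hardness refers to logspace reductions. No P-hard problem is in NC unless $\mathrm{NC}=\mathrm{P}$; see~\cite{GHR}. We reduce from the evaluation of a topologically sorted monotone circuit with binary gates on a given input, which is P-complete~\cite{Goldschlager}.

\section{Certificates for Manipulation}

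In this section we restate the characterization of Gaspers et al.\ in the form we need, with proofs. The sets below correspond to the level sets of their function $U(\cdot,c)$.

Let $R$ be a set of candidates containing $c$. We write $\inw(R)$ for the largest weight of an arc entering $R$ from outside. We write $\spn(R)$ for the largest $t$ such that $c$ reaches every member of $R$ by a $t$-path \emph{inside} $R$. By convention, $\inw(\mathcal C)=-\infty$ and $\spn(\{c\})=\infty$. We call $R$ a \emph{$(t,k)$-core} if
\[
\spn(R)\geq t\qquad\text{and}\qquad\inw(R)<t+2k .
\]
A union of $(t,k)$-cores is again a $(t,k)$-core.

\begin{lemma}\label{lem:chain}
For every integer $k\geq0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some $k$ additional votes make $c$ a co-winner.
\item[(b)] There are sets $\mathcal C=R_{-n}\supseteq R_{-n+2}\supseteq\dots\supseteq R_{n+2}=\{c\}$ such that each $R_t$ is a $(t,k)$-core.
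\item[(c)] There are sets $\mathcal C=R_0\supseteq R_1\supseteq\dots\supseteq R_\ell=\{c\}$ with $\inw(R_{i+1})\leq\spn(R_i)+2k$ for all $i<\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $w'$ and $S'$ for the weights and strengths after the $k$ votes are added.

(a)$\Rightarrow$(b). The set $\mathcal C$ is a $(-n,k)$-core. For $t>-n$ let $R_t=\{c\}\cup\{x:S'(x,c)\geq t+k\}$. These sets are nested, and $R_{n+2}=\{c\}$. An arc entering $R_t$ has $w'<t+k$, and so $w<t+2k$. If $x\in R_t\setminus\{c\}$, then $S'(c,x)\geq S'(x,c)\geq t+k$, so some path from $c$ to $x$ has $w'\geq t+k$ on every arc. All its vertices lie in $R_t$, and all its arcs have $w\geq t$.

(b)$\Rightarrow$(c). By parity, $\inw(R_{t+2})\leq t+2k\leq\spn(R_t)+2k$.

(c)$\Rightarrow$(a). All manipulators rank $c$ first, then $R_{\ell-1}\setminus R_\ell$, and so on down to $R_0\setminus R_1$. They sort $R_i\setminus R_{i+1}$ by distance from $c$ in the graph of $\spn(R_i)$-arcs inside $R_i$. Each $x\in R_i\setminus R_{i+1}$ then receives an $\spn(R_i)$-arc from a member of $R_i$ ranked above it. Let $j$ minimize $\spn(R_j)$ over $i\leq j<\ell$. Following these arcs back from $x$ to $c$ shows that $S'(c,x)\geq\spn(R_j)+k$. Every path from $x$ to $c$ contains an arc entering $R_{j+1}$, and all manipulators vote against that arc. Hence $S'(x,c)\leq\inw(R_{j+1})-k\leq\spn(R_j)+k$.
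\end{proof}

Condition (c) is monotone in $k$, so $k$ manipulators succeed if and only if $k\geq\kappa$. Given the sets in (c), their vote can be computed in NC.

Algorithm~\ref{alg:prune} searches for a core. It is a version of Rules 2 and 3 of~\cite{GKNW} for a single threshold. We call one iteration of its loop a \emph{step}.

\begin{algorithm}
\caption{\textsc{Prune}$(R,t,k)$}\label{alg:prune}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Input:} a set $R\ni c$ with $\inw(R)<t+2k$.\\
\textbf{while} $\spn(R)<t$ \textbf{do}\\
\> $A:=$ the members of $R$ that $c$ does not reach by a $t$-path inside $R$\\
\> $B:=$ the members of $R\setminus A$ reached from $A$ by a $(t+2k)$-path inside $R$\\
\> \textbf{if} $c\in B$ \textbf{then} return \textbf{FAIL}\\
\> $R:=R\setminus(A\cup B)$\\
return $R$
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{lem:prune}
If Algorithm~\ref{alg:prune} does not fail, it returns a $(t,k)$-core. If its input contains a $(t,k)$-core $Q$, then no member of $Q$ is ever placed in $A\cup B$.
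\end{lemma}

\begin{proof}
The choice of $B$ preserves $\inw(R)<t+2k$, which gives the first statement. If $Q\subseteq R$ at the start of a step, then $Q$ avoids $A$ because $\spn(Q)\geq t$. It then avoids $B$ because no $(t+2k)$-arc enters $Q$.
\end{proof}

\begin{example}
Run \textsc{Prune}$(\mathcal C,2,1)$ on Example~\ref{ex:small}. The first step has $A=\{x_0\}$ and $B=\{y\}$. The second has $A=\{x_1\}$ and $B=\{c\}$, and fails. So there is no $(2,1)$-core, and one manipulator is not enough. Since $\inw(\{c\})=4$ and $\spn(\mathcal C)=0$, the chain $\mathcal C\supseteq\{c\}$ shows that $\kappa=2$.
\end{example}

\section{Deficit vs Coalition Size}

We now determine how much the strengths reveal about $\kappa$. The upper bound rests on an analysis of Algorithm~\ref{alg:prune}: the error of the simple test grows only in steps that delete at least two candidates.

\begin{theorem}\label{thm:upper}
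For every profile and every candidate, $d\leq\kappa\leq\lfloor m/2\rfloor d$.
\end{theorem}

\begin{proof}
If $d=0$, then $c$ is a co-winner. Otherwise let $k=\lfloor m/2\rfloor d$. Starting from $R=\mathcal C$, we replace $R$ by \textsc{Prune}$(R,t,k)$ for $t=-n+2,-n+4,\dots,n+2$. By Lemmas~\ref{lem:chain} and~\ref{lem:prune}, it is enough to show that no call fails.

Consider a step with threshold $t$. Let $h$ be the number of earlier steps, over all calls, in which $B\neq\emptyset$. We prove by induction over the steps that $c\notin B$ and
\begin{equation}\label{eq:inv}
S(x,c)\leq t-2+2d(h+1)\qquad\text{for all }x\in A\cup B.
\end{equation}

Let $x\in A$ and let $\pi$ be a strongest path from $c$ to $x$. Let $y$ be the first vertex on $\pi$ that lies in $A$ or was deleted earlier.

Suppose that $y$ belongs to the set $A$ of the present or an earlier step, with threshold $t'\leq t$. During that step, the part of $\pi$ up to $y$ was inside $R$. So it contains an arc of weight less than $t'$. By parity $S(c,x)\leq t-2$, and thus $S(x,c)\leq t-2+2d$.

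Suppose instead that $y$ belongs to the set $B$ of an earlier step. By induction, $S(y,c)\leq t-2+2dh$. Following $\pi$ from $y$ to $x$ and then a strongest path to $c$ gives
\[
S(y,c)\geq\min\{S(c,x),S(x,c)\}\geq S(x,c)-2d .
\]
In both cases \eqref{eq:inv} holds for $x$.

Each of the $h$ earlier steps deleted at least two candidates, and $A\neq\emptyset$. Hence $2h+1\leq m-1$, that is, $h+1\leq\lfloor m/2\rfloor$. So $S(x,c)<t+2k$ for all $x\in A$, which implies $c\notin B$. Finally, each $y\in B$ is reached by a $(t+2k)$-path from some $x\in A$. Then $S(x,c)\geq\min\{t+2k,S(y,c)\}$, so $S(y,c)\leq S(x,c)$. This proves \eqref{eq:inv} on $B$.
\end{proof}

For $m\leq3$ the two bounds coincide. For larger $m$, an extension of Example~\ref{ex:small} attains the upper one.

\begin{theorem}\label{thm:tight}
For all $m\geq4$ and $d\geq1$, there is a profile on $m$ candidates in which $c$ has deficit $d$ and $\kappa=\lfloor m/2\rfloor d$. If $m$ is odd, there is a second profile with $\kappa=d$ that has the same number of votes and the same strength $S(x,y)$ for every ordered pair $(x,y)$.
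\end{theorem}

\begin{proof}
Let $q=\lfloor m/2\rfloor-1$ and $L=2d(q+1)$. Take candidates $c,x_0,\dots,x_q,y_1,\dots,y_q$ with
\[
w(c,y_j)=w(x_{j-1},y_j)=L,\qquad w(y_j,x_j)=2dj\qquad(1\leq j\leq q).
\]
If $m$ is even, set $w(x_q,c)=L$. If $m$ is odd, add a candidate $z$ and set $w(x_q,z)=w(z,c)=L$ instead. All other pairs are tied.

We have $S(c,x_j)\geq2dj$ for $0\leq j\leq q$. For $j<q$, the only positive arc leaving $\{x_j,y_{j+1}\}$ has weight $2d(j+1)$, so $S(x_j,c)\leq2d(j+1)$. Moreover $S(c,y_j)=L$, $S(c,z)\geq L-2d$, and no strength exceeds $L$. So the deficit is at most $d$.

Suppose that $R$ is a $(2,k)$-core with $k<d(q+1)$. No arc of weight $L$ enters $R$, so $x_q\in R$. If $x_j\in R$ and $j\geq1$, then $y_j\in R$, since $(y_j,x_j)$ is the only positive arc into $x_j$. This in turn forces $x_{j-1}\in R$. Hence $x_0\in R$, although no positive arc ends in $x_0$. This contradiction and Lemma~\ref{lem:chain} give $\kappa\geq d(q+1)$. By Theorem~\ref{thm:upper}, equality holds and the deficit is exactly $d$.

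Now let $m$ be odd. We obtain the second profile by raising $w(c,x_j)$ from $0$ to $2dj$ for $1\leq j\leq q$. Pairs of opposite votes make the two profiles equally large. In both profiles $x_0$ is tied with everyone except $y_1$, and $x_0,y_1,x_1$ form a cycle of $0$-arcs. So all strengths are nonnegative. Every old positive arc is retained, and each new positive arc $(c,x_j)$ is exactly as strong as the old path $c,y_j,x_j$. Hence all strengths agree, and so do the deficits.

In the second profile let $R_0=\mathcal C$, $R_{q+1}=\{c\}$ and
\[
R_j=\{c,z\}\cup\{x_i:i\geq j\}\cup\{y_i:i>j\}\qquad(1\leq j\leq q).
\]
Then $\spn(R_j)\geq2dj$ and $\inw(R_{j+1})=2d(j+1)$ for $0\leq j\leq q$. Lemma~\ref{lem:chain}(c) gives $\kappa=d$.
\end{proof}

\section{Exact Coalitional Manipulation}

The table of strengths does not decide manipulability, but some other quickly computable quantity might. Our main result says exactly when this is possible for an electorate of fixed size, assuming $\mathrm{NC}\neq\mathrm{P}$.

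\begin{theorem}\label{thm:main}
Fix $n,k\geq1$. Co-winner UCM with $n$ sincere voters and $k$ manipulators is P-complete if $n\geq2k+4$, and is in NC if $n\leq2k+3$.
\end{theorem}

The threshold lies where the coalition is about a third of all voters. Section~\ref{ss:hard} proves the first half of the theorem and Section~\ref{ss:easy} the second. Section~\ref{ss:large} shows that the second half does not extend to electorates of unbounded size, unless $\mathrm{NC}=\mathrm{P}$.

\subsection{Small coalitions}\label{ss:hard}

A member of a core other than $c$ needs \emph{some} in-neighbor along a $t$-arc in the core, and it needs \emph{all} its in-neighbors along $(t+2k)$-arcs there. We use these two conditions as OR and AND gates.

To keep the number of votes small, we use a standard device~\cite{EM,Bachmeier}. Split the candidates into groups, and split each group into a sequence of layers. The arcs from an earlier to a later layer of the same group form a \emph{layered} arc set. Two votes give weight $2$ to these arcs and tie all other pairs. The first vote lists the groups one after another, each layer by layer. The second reverses the order of the groups and the order inside each layer, but keeps the order of the layers.

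\begin{lemma}\label{lem:circuit}
Given a monotone circuit $F$ with $s$ gates and fixed inputs, and integers $q,k\geq1$ and $n\geq4q+2k$ in unary, we can construct in logarithmic space a profile with $n$ votes and $O(qs)$ candidates such that
\[
\kappa\leq k\ \text{ if $F$ is true},\qquad\kappa\geq k+q\ \text{ if $F$ is false}.
\]
\end{lemma}

\begin{proof}
We may assume that $F$ has just two input gates, the constants $0$ and $1$. The wires leaving them are \emph{$0$-wires} and \emph{$1$-wires}. Parallel wires are allowed. If $g$ is the output gate, we append $g'=g\wedge1$ and a new output gate $g'\vee g'$. Now a $1$-wire exists, and the output is the last gate and is an OR gate that receives no $1$-wire.

\smallskip\noindent\emph{Candidates.}
A \emph{block} has one candidate for each wire of $F$, and further candidates called \emph{ports}. An OR gate has one port, fed by both incoming wires. An AND gate has two ports, each fed by one incoming wire. A wire has the truth value of the gate it leaves. A port is true if some wire feeding it is true. Thus a wire leaving a non-constant gate is true if and only if all ports of that gate are true.

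The election has $q$ blocks, the candidate $c$, and one more port $o_0$, which is fed by no wire and is false. Let $o_j$ be the port of the output gate in block $j$. We distinguish three kinds of arcs.
\begin{itemize}
\item \emph{Light arcs} lead from each wire to the port that it feeds in its block.
\item \emph{Heavy arcs} lead from each port of a gate to each wire leaving that gate in the same block, from $o_{j-1}$ to each $0$-wire of block $j$, and from $o_q$ to $c$.
\item \emph{Start arcs} lead from $c$ and from $o_q$ to every $1$-wire of every block.
\end{itemize}
No pair of candidates is joined by two of these arcs.

Fix a $1$-wire $f$ of block $1$. Let $\sigma$ be the order that begins with $f$ and $o_0$, lists the rest of blocks $1,\dots,q$ in turn, and ends with $c$. Within a block it follows the order of the gates, listing the ports of a gate and then the wires leaving it. All light and heavy arcs point forward in $\sigma$.

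\smallskip\noindent\emph{Votes.}
The heavy and start arcs together are layered. One group has the three layers $\{o_q\}$, $\{c\}$ and the set of all $1$-wires. Every other group consists of the ports of a gate (or $o_0$), followed by the heads of their heavy arcs. We take $q+k$ pairs of votes for this arc set. For each $i=1,\dots,q$, the light arcs of blocks $i,\dots,q$ form disjoint stars and are therefore layered, and we take one pair of votes for them. This makes $4q+2k$ votes. Let $e=n\bmod2$. If $e=1$ we add the vote $\sigma$. We then add pairs of opposite votes until there are $n$ votes.

Heavy arcs have weight $2(q+k)+e$, and light arcs of block $j$ have weight $2j+e$. Start arcs have weight at least $2(q+k)-e\geq2q+e$. Every other arc has weight at most $e$. Finally, $w(f,x)\geq e$ for all $x\notin\{f,c,o_q\}$.

\begin{claim}
If $F$ is false, then $\kappa\geq k+q$.
\end{claim}

Otherwise Lemma~\ref{lem:chain} gives an $(e+2,\,k+q-1)$-core $R$. No heavy arc enters $R$, so $o_q\in R$. All of $o_0,\dots,o_q$ are false. Let $x$ be the first false wire or port of $R$ in the order $\sigma$. If $x$ is a wire, it receives a heavy arc from a false port. That port lies in $R$ and precedes $x$. If $x$ is a port, it receives an $(e+2)$-arc from a member of $R$. This arc must be light, so it comes from a false wire that precedes $x$. Both cases contradict the choice of $x$.

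\begin{claim}
If $F$ is true, then $\kappa\leq k$.
\end{claim}

Let $R_0=\mathcal C$ and $R_{q+1}=\{c\}$. For $1\leq j\leq q$, let $R_j$ consist of $c$, the true candidates of block $j$, and all candidates of later blocks. It contains $o_j,\dots,o_q$. No heavy or start arc enters $R_j$, and the light arcs that enter it belong to block $j$. So $\inw(R_j)\leq2j+e$.

Every $1$-wire in $R_j$ receives a start arc from $c$. Every other wire in $R_j$ receives a heavy arc from $R_j$, and every port in $R_j$ receives a light arc from $R_j$. All these arcs have weight at least $2j+e$, so induction along $\sigma$ gives $\spn(R_j)\geq2j+e$. Since $f,o_q\in R_1$ and $f$ has an $e$-arc to every candidate outside $R_1$, we also have $\spn(R_0)\geq e$. Lastly, $\inw(\{c\})=2q+e+2k$. The chain therefore satisfies Lemma~\ref{lem:chain}(c).
\end{proof}

The case $q=1$ proves the first half of Theorem~\ref{thm:main}. We use larger values of $q$ in Section~\ref{sec:approx}.

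\subsection{Large coalitions in a fixed electorate}\label{ss:easy}

Our algorithm treats the thresholds of Lemma~\ref{lem:chain}(b) one at a time. We first give parallel algorithms for two special kinds of threshold, and then observe that no other kind matters when $n\leq2k+3$.

Fix $t$, $k$ and a set $V\ni c$ with $\inw(V)<t+2k$. We look for $(t,k)$-cores contained in $V$, which we simply call cores. Let $E$ be the set of $t$-arcs inside $V$, and let $H\subseteq E$ be the set of $(t+2k)$-arcs inside $V$. A subset of $V$ is \emph{closed} if no arc of $H$ enters it. Thus a core is a closed set containing $c$ inside which $c$ reaches every vertex along $E$. This can be tested in NC.

An \emph{ancestor} of $v$ is a vertex with a path in $H$ to $v$, possibly $v$ itself. A \emph{source component} of a digraph is a strongly connected component that no arc enters. Let $Z$ be the union of the source components of $(V,H)$, and call its members \emph{roots}. For $X\subseteq Z$ define
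\[
[X]=\{v\in V:\text{every root that is an ancestor of $v$ lies in }X\}.
\]
The set $[X]$ is closed, and each of its members is reached from a root in $X$ by a path of $H$ inside $[X]$. Every closed set $R$ satisfies $R\subseteq[R\cap Z]$.

\begin{lemma}\label{lem:semi}
Suppose that every two vertices of $V$ are joined by an arc of $E$ in at least one direction. Then we can compute the largest core, or report that there is no core, in NC.
\end{lemma}

\begin{proof}
For a root $z$, let $X_z$ be the set of roots that $z$ reaches by paths of $E$ inside $Z$. We show that the largest core $R$, if it exists, is one of the sets $[X_z]$. It then suffices to test all of them in parallel.

Let $X=R\cap Z$, which is nonempty. The set $[X]$ contains $R$ and is a core, so $R=[X]$. Suppose that $(x,z)\in E$ with $x\in X$ and $z\in Z$. Adding the source component of $z$ to $R$ gives a core, so $z\in X$. Hence no arc of $E$ leads from $X$ to $Z\setminus X$. The arcs of $E$ inside $X$ include a tournament, and therefore a Hamiltonian path. If $z$ is the first vertex of that path, then $X=X_z$.
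\end{proof}

The second algorithm halves a number of components in each round, in the manner of Bor\r{u}vka's spanning tree algorithm.

\begin{lemma}\label{lem:unan}
Suppose that $t+2k=n$. Then we can compute a core, or report that there is none, in NC.
\end{lemma}

\begin{proof}
The arcs of $H$ are the unanimous preferences, so $H$ is a strict partial order. Each root is its own only ancestor, and thus $[X]\cap Z=X$. If all voters prefer $b$ to $v$, then every voter who prefers $v$ to $v'$ also prefers $b$ to $v'$. So, for distinct $b,v,v'$,
\begin{equation}\label{eq:dom}
(b,v)\in H\ \text{ and }\ (v,v')\in E\quad\Longrightarrow\quad(b,v')\in E .
\end{equation}

We build digraphs $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ on $Z$, where $\Gamma_0$ has no arcs. Let $X_i(a)$ be the set of roots reachable from $a$ in $\Gamma_i$, including $a$. To obtain $\Gamma_{i+1}$, we add the arc $(b,a)$ whenever $E$ has a path from $b$ to $a$ on which all vertices after $b$ lie in $[X_i(a)]$. After $\ell=\lceil\log_2m\rceil$ rounds, we test whether any of the sets $[X_\ell(a)]$ is a core. All of this is in NC. The next two claims show that the test succeeds whenever a core exists.

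\begin{claim}\label{cl:reach}
Each root $a$ reaches all of $[X_i(a)]$ by paths of $E$ inside $[X_i(a)]$.
\end{claim}

Let $(b,b')$ be an arc of $\Gamma_i$ with $b\in X_i(a)$. The path that caused it to be added lies in $\{b\}\cup[X_i(b')]\subseteq[X_i(a)]$. So $a$ reaches every root of $X_i(a)$ inside $[X_i(a)]$. From these roots it reaches the remaining vertices along $H$.

\smallskip
Now let $R$ be a core, and let $Q$ be the set of its vertices that reach $c$ by a path of $E$ inside $R$. Then $Q$ is strongly connected in $E$. It is closed, because $R$ is closed and $H\subseteq E$. Let $\Delta_i$ be the subgraph of $\Gamma_i$ induced by $Q\cap Z$.

\begin{claim}\label{cl:halve}
If $\Delta_i$ has $p\geq2$ source components, then $\Delta_{i+1}$ has at most $p/2$.
\end{claim}

Let $a$ lie in a source component $K$ of $\Delta_i$, and let $Y\subseteq X_i(a)$ be the set that $a$ reaches in $\Delta_i$. As $p\geq2$, some root of $Q$ lies outside $Y$. Take a path of $E$ inside $Q$ from that root to $a$. Let $v$ be its last vertex outside $[Y]$, and let $v'$ be the next vertex. Some root $b\notin Y$ is an ancestor of $v$, and $b\in Q$ since $Q$ is closed. Either $b=v$ or \eqref{eq:dom} applies, so $(b,v')\in E$. The rest of the path lies in $[Y]\subseteq[X_i(a)]$. Hence $(b,a)$ is an arc of $\Delta_{i+1}$.

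In $\Delta_i$, the root $b$ is reachable from some source component $K'$, and $K'\neq K$ because $b\notin Y$. So in $\Delta_{i+1}$ each old source component is reachable from a different one. Every source component of $\Delta_{i+1}$ contains an old source component, and therefore contains at least two. This proves the claim.

\smallskip
Adding arcs never increases the number of source components, so $\Delta_\ell$ has exactly one. For a root $a$ in it, $Q\subseteq[Q\cap Z]\subseteq[X_\ell(a)]$. Since $c$ reaches $a$ inside $Q$, Claim~\ref{cl:reach} shows that $[X_\ell(a)]$ is a core.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n\leq2k+3$]
For $t>n-2k$ there are no $(t+2k)$-arcs, so $\{c\}$ is a $(t,k)$-core. In Lemma~\ref{lem:chain}(b) we therefore only need nested cores for the constantly many thresholds $t=-n+2,-n+4,\dots,n-2k$. We process them in increasing order, starting from $V=\mathcal C$. At each threshold we replace $V$ by the largest $(t,k)$-core inside it, and reject if there is none. This is correct, since by induction $V$ contains the set $R_t$ of any chain as in Lemma~\ref{lem:chain}(b). At the last threshold it is enough to find any core.

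If $t\leq1$, then every two candidates are joined by a $t$-arc, as $t$ and all weights have the same parity. So Lemma~\ref{lem:semi} applies. If $t\geq2$, then $t\leq n-2k\leq3$ and parity give $t=n-2k$. This is the last threshold, and Lemma~\ref{lem:unan} applies.
\end{proof}

\subsection{Large coalitions in a growing electorate}\label{ss:large}

When $n$ is unbounded, so is the number of thresholds. A circuit can then be spread over the thresholds, one port at a time. This gives hardness almost up to the point $k=n$, from which on every instance is a Yes-instance.

\begin{theorem}\label{thm:large}
For every fixed $\varepsilon>0$, co-winner UCM is P-complete on instances with $n\leq(1+\varepsilon)k$, where $n$ and $k$ are part of the input.
\end{theorem}

\begin{proof}
Given $F$, take the candidates and the light and heavy arcs from the proof of Lemma~\ref{lem:circuit} with $q=1$. Number the ports $v_1=o_0,v_2,\dots,v_r=o_1$ in the order $\sigma$. Each light or heavy arc is incident with exactly one port. Define an antisymmetric function $p$ as follows. It equals $4i+2$ on the light and heavy arcs incident with $v_i$. Further, $p(c,v_i)=4i$ for $i<r$, and $p(c,x)=4r+2$ for every wire $x$. It is zero on all other pairs.

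Realize $p$ by an even number $n_0$ of votes, and let $k=2r+1+\lceil1/\varepsilon\rceil n_0$. Add $k$ copies of a vote $\rho$ that ranks $v_1,\dots,v_r$ first, then the wires, and then $c$. Now $n=k+n_0\leq(1+\varepsilon)k$. We have $w(x,y)=p(x,y)+k$ if $x$ precedes $y$ in $\rho$, and $w(x,y)=p(x,y)-k$ otherwise. Note that $4r+2-k\leq k$. The construction takes logarithmic space.

Suppose that $F$ is true. Let $\tau_i=4i+2$ if $v_i$ is true and $\tau_i=4i$ otherwise. For $1\leq i\leq r$, let $R_i$ consist of $c$, the ports $v_i,\dots,v_r$, and the wires that receive no heavy arc from a false port $v_j$ with $j<i$. Then $R_1=\mathcal C$, and we set $R_{r+1}=\{c\}$.

We have $\spn(R_i)\geq\tau_i-k$. Indeed, $c$ has an arc of weight $4r+2-k$ to every wire. The port $v_i$ receives an arc of weight $\tau_i-k$, from $c$ if $v_i$ is false and from a true wire, which lies in $R_i$, otherwise. Every later port receives an arc of weight $k$ from $v_i$. We also have $\inw(R_{i+1})\leq\tau_i+k$. Arcs leaving a wire have weight at most $k$. So do arcs leaving a port $v_j$, apart from its heavy arcs, whose weight is $4j+2+k$. For $j\leq i$ this exceeds $\tau_i+k$ only if $j=i$ and $v_i$ is false, and then these arcs do not end in $R_{i+1}$. By Lemma~\ref{lem:chain}(c), $k$ manipulators succeed.

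Conversely, suppose that $k$ manipulators succeed. Since $n\equiv k\pmod2$, Lemma~\ref{lem:chain}(b) gives sets $Q_1\supseteq\dots\supseteq Q_r$ such that $Q_i$ is a $(t_i,k)$-core for $t_i=4i+2-k$. We prove two statements by induction on $i$:
\begin{enumerate}
\item[(i)] $Q_i$ contains none of $v_1,\dots,v_{i-1}$;
\item[(ii)] if $v_i$ is false, then $Q_i$ contains no head of a heavy arc leaving $v_i$.
\end{enumerate}
For (i) with $i\geq2$, the ports before $v_{i-1}$ are excluded by induction. All other arcs into $v_{i-1}$ have weight at most $t_{i-1}<t_i$, so $v_{i-1}\notin Q_i$. For (ii), every $t_i$-arc into $v_i$ comes from an earlier port or from a wire feeding $v_i$. The ports are excluded by (i). The wires are false, so each receives a heavy arc from an earlier false port and is excluded by induction. Thus $v_i\notin Q_i$. Its heavy arcs have weight $t_i+2k$, so they cannot end in $Q_i$.

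The arc $(v_r,c)$ is heavy and $c\in Q_r$. By (ii), $v_r$ is true, and so is $F$.
\end{proof}

\section{Approximate Coalitional Manipulation}\label{sec:approx}

A coalition might hope to avoid sequential work by recruiting more members than it needs. An \emph{$\alpha$-approximation} is an integer $K$ with $\kappa\leq K\leq\alpha\kappa$. Theorem~\ref{thm:upper} gives an $\lfloor m/2\rfloor$-approximation in NC. We first show that the exponent of $m$ cannot be lowered unless $\mathrm{NC}=\mathrm{P}$. Throughout this section, $\beta$ is an integer constant such that the election of Lemma~\ref{lem:circuit} has $m\leq\beta qs$ candidates.

\begin{theorem}\label{thm:gap}
For every fixed $0<\varepsilon<1$, it is P-hard to distinguish instances with $\kappa\leq1$ from instances with $\kappa>\max\{m^{1-\varepsilon},n/4\}$.
\end{theorem}

\begin{proof}
Let $a=\lceil1/\varepsilon\rceil$, and apply Lemma~\ref{lem:circuit} with $k=1$, $q=(\beta s)^a$ and $n=4q+2$. Then $m^{1-\varepsilon}\leq(\beta s)^{(a+1)(1-\varepsilon)}\leq q$ and $n/4<q+1$. A true circuit gives $\kappa\leq1$, and a false one gives $\kappa\geq q+1$.
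\end{proof}

Accuracy can nevertheless be exchanged for time. Algorithm~\ref{alg:prune} can be slow at only a few thresholds, and a larger coalition can afford to skip them.

\begin{theorem}\label{thm:tradeoff}
There is a parallel algorithm that, given a profile, a candidate $c$ and an integer $\alpha\geq3$, computes an $\alpha$-approximation $K$ in time $\tilde O(1+m/\alpha)$. It also finds a vote of which $K$ copies make $c$ a co-winner.
\end{theorem}

\begin{proof}
If $c$ is a co-winner, we return $0$. Otherwise let $r=\lceil m/(\alpha-2)\rceil$, and run the following test for all $k=1,\dots,n$ in parallel.

Put $t_i=-n+2ki$, and let $N$ be the least index with $t_N>n$. The sets
\[
I_i=\{c\}\cup\{x:S(x,c)\geq t_i\}
\]
satisfy $\mathcal C=I_0\supseteq\dots\supseteq I_N=\{c\}$ and $\inw(I_i)<t_i$. Call an index $0<i<N$ \emph{thin} if $|I_i\setminus I_{i+1}|\leq r$. At most $m/r\leq\alpha-2$ of these indices are not thin. For all thin $i$ in parallel we run \textsc{Prune}$(I_i,t_i,k)$, and we \emph{reject} $k$ as soon as a member of $I_{i+1}$ is placed in $A\cup B$. Every step that does not reject deletes a member of $I_i\setminus I_{i+1}$. So each run takes at most $r+1$ steps, and each step consists of two reachability computations. This gives the time bound.

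Suppose that $k\geq\kappa$. By Lemma~\ref{lem:chain}, a $(t_i,k)$-core $R$ exists for each thin $i$. No $t_{i+1}$-arc enters $R$, so $I_{i+1}\subseteq R$. A $t_i$-path that ends in $I_i$ lies entirely in $I_i$, so $R\cap I_i$ is a $(t_i,k)$-core as well. By Lemma~\ref{lem:prune}, $k$ is not rejected.

Suppose that $k$ is not rejected. For each thin $i$ we obtain a $(t_i,k)$-core $R_i$ with $I_{i+1}\subseteq R_i\subseteq I_i$. Together with the cores $R_0=\mathcal C$ and $R_N=\{c\}$, these sets form a chain. Consecutive indices $i<j$ of the chain satisfy $j-i\leq\alpha-1$, and so
\[
\inw(R_j)<t_j+2k\leq t_i+2\alpha k\leq\spn(R_i)+2\alpha k .
\]
Lemma~\ref{lem:chain}(c) yields a vote with which $\alpha k$ manipulators succeed. We return $K=\alpha k$ for the least $k$ that is not rejected. Since this $k$ is at most $\kappa$, we have $\kappa\leq K\leq\alpha\kappa$.
\end{proof}

For $0<\gamma<1$, this gives an $m^\gamma$-approximation in time $\tilde O(m^{1-\gamma})$. To our knowledge, no parallel algorithm is known that evaluates all circuits with $s$ gates in time $s^{1-\Omega(1)}$. Any smaller exponent in our trade-off would provide one. Conditional bounds of this type go back to Condon's strict P-completeness~\cite{Condon}.

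\begin{theorem}\label{thm:optimal}
Let $0\leq\gamma<1$ be rational and let $0<\varepsilon<1-\gamma$. If an $m^\gamma$-approximation can be computed in parallel time $\tilde O(m^{1-\gamma-\varepsilon})$, then Boolean circuits with $s$ gates of fan-in two can be evaluated in parallel time $\tilde O(s^{1-\varepsilon/(1-\gamma)})$.
\end{theorem}

\begin{proof}
Computing each gate together with its negation makes a circuit monotone and increases its size by a constant factor~\cite{Goldschlager}. So let $F$ be monotone with $s$ gates. Apply Lemma~\ref{lem:circuit} with $k=1$, $q=\lceil(\beta s)^{\gamma/(1-\gamma)}\rceil$ and $n=4q+2$. Then $m^\gamma\leq(\beta s)^\gamma q^\gamma\leq q$. An $m^\gamma$-approximation is therefore at most $q$ if $F$ is true, and at least $q+1$ if $F$ is false. The reduction is in NC and $m=O(s^{1/(1-\gamma)})$, which gives the stated time.
\end{proof}

\section{Unique Winners vs Co-winners}

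Gaspers et al.\ showed that, for $k\geq1$, some $k$ votes make $c$ the unique winner if and only if some $k-1$ votes make $c$ a co-winner~\cite[proof of Corollary~2]{GKNW}. This transfers our classification to the other winner model.

\begin{corollary}
Unique winner UCM with one manipulator is in NL. For fixed $n\geq1$ and $k\geq2$, unique winner UCM is P-complete if $n\geq2k+2$, and is in NC otherwise.
\end{corollary}

\begin{proof}
For $k=1$ we only have to decide whether $c$ is a co-winner, which is in NL~\cite[Theorem~1]{CLP}. For $k\geq2$, apply Theorem~\ref{thm:main} with $k-1$ manipulators.
\end{proof}

The case solved by Parkes and Xia is thus exceptional. Among all fixed coalition sizes and both winner models, it is the only one that is in NC for every number of sincere voters, unless $\mathrm{NC}=\mathrm{P}$. With six sincere voters, the problem becomes P-complete either when a second manipulator joins or when ties are broken in the manipulator's favor.

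\section{Conclusions}

We have studied how far the polynomial algorithms for manipulating Schulze's rule can be improved. Path strengths determine the necessary coalition size up to a factor $\lfloor m/2\rfloor$, and for odd $m\geq5$ no more accurately than that. Deciding co-winner manipulation is P-complete. For fixed electorates this holds when $n\geq2k+4$, and all other cases are in NC. Estimating the coalition size within $m^{1-\varepsilon}$ remains P-hard. Since unweighted votes are a special case of weighted ones, the hardness results also apply to the setting of~\cite{MK}. Unless $\mathrm{NC}=\mathrm{P}$, then, Schulze elections can be counted in polylogarithmic parallel time, but in general they cannot be manipulated that fast.

\begin{thebibliography}{99}

\bibitem{Bachmeier}
G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.G.~Seedig.
$k$-Majority digraphs and the hardness of voting with a constant number of voters.
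\emph{Journal of Computer and System Sciences}, 105:130--157, 2019.

\bibitem{BO}
J.J.~Bartholdi and J.B.~Orlin.
Single transferable vote resists strategic voting.
\emph{Social Choice and Welfare}, 8(4):341--354, 1991.

\bibitem{BTT}
J.J.~Bartholdi, C.A.~Tovey, and M.A.~Trick.
The computational difficulty of manipulating an election.
\emph{Social Choice and Welfare}, 6(3):227--241, 1989.

\bibitem{Condon}
A.~Condon.
A theory of strict P-completeness.
\emph{Computational Complexity}, 4:220--241, 1994.

\bibitem{CLP}
T.~Csar, M.~Lackner, and R.~Pichler.
Computing the Schulze method for large-scale preference data sets.
In \emph{Proc.\ of IJCAI}, 2018. Updated version: arXiv:2505.12976.

\bibitem{EM}
P.~Erd\H{o}s and L.~Moser.
On the representation of directed graphs as unions of orderings.
\emph{Publ.\ Math.\ Inst.\ Hungar.\ Acad.\ Sci.}, 9:125--132, 1964.

\bibitem{GKNW}
S.~Gaspers, T.~Kalinowski, N.~Narodytska, and T.~Walsh.
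Coalitional manipulation for Schulze's rule.
In \emph{Proc.\ of AAMAS}, pages 431--438, 2013. arXiv:1304.0844.

\bibitem{Gibbard}
A.~Gibbard.
Manipulation of voting schemes: a general result.
\emph{Econometrica}, 41(4):587--601, 1973.

\bibitem{Goldschlager}
L.M.~Goldschlager.
The monotone and planar circuit value problems are log space complete for P.
\emph{SIGACT News}, 9(2):25--29, 1977.

\bibitem{GHR}
R.~Greenlaw, H.J.~Hoover, and W.L.~Ruzzo.
\emph{Limits to Parallel Computation: P-Completeness Theory}.
Oxford University Press, 1995.

\bibitem{McGarvey}
D.C.~McGarvey.
A theorem on the construction of voting paradoxes.
\emph{Econometrica}, 21:608--610, 1953.

\bibitem{MS}
C.~Menton and P.~Singh.
Manipulation and control complexity of Schulze voting.
arXiv:1206.2111, 2012.

\bibitem{MK}
J.~M\"uller and S.~Kosub.
A note on the complexity of manipulating weighted Schulze voting.
\emph{Information Processing Letters}, 162:105989, 2020.

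\bibitem{PX}
D.C.~Parkes and L.~Xia.
A complexity-of-strategic-behavior comparison between Schulze's rule and ranked pairs.
In \emph{Proc.\ of AAAI}, pages 1429--1435, 2012.

\bibitem{Satterthwaite}
M.A.~Satterthwaite.
Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions.
\emph{Journal of Economic Theory}, 10:187--217, 1975.

\bibitem{Schulze}
M.~Schulze.
A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method.
\emph{Social Choice and Welfare}, 36:267--303, 2011.

\bibitem{SVX}
K.~Sornat, V.~Vassilevska Williams, and Y.~Xu.
Fine-grained complexity and algorithms for the Schulze voting method.
In \emph{Proc.\ of EC}, 2021. arXiv:2103.03959.

\bibitem{XZPCR}
L.~Xia, M.~Zuckerman, A.D.~Procaccia, V.~Conitzer, and J.S.~Rosenschein.
Complexity of unweighted coalitional manipulation under some common voting rules.
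In \emph{Proc.\ of IJCAI}, 2009.

\end{thebibliography}

\end{document}
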